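\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Multi-Epoch Convergence Analysis of the Voted Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of the voted Perceptron keeps falling when the training set is presented again. Freund and Schapire (1999) left the explanation of this effect open. We give one for $n$ separable examples in dimension $d\ll n$, with no margin and no change to the algorithm. In particular, every epoch may use the same order. For Gaussian inputs and $\ln^2n\le d\le n/\ln^5n$, the error is $\Omega((d/n)^{2/3})$ after one epoch and $\widetilde O((d/n)^{2/3}k^{-1/6}+d/n)$ after $k$ epochs. Repetition therefore closes a polynomial gap to the support vector machine. The same upper bound holds for the average of the normalized iterates under every isotropic log-concave distribution. The proofs combine an exact formula for the directional drift with a description of each epoch by $\widetilde O(d)$ bits.
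\end{abstract}

\section{Introduction}
Online learning algorithms are usually run for several epochs, although the argument that converts their mistakes into test error requires each example to be new. The voted Perceptron is a classical instance. \citet{fs} bounded its error after one epoch, and then observed in experiments that later epochs reduce the error toward that of the support vector machine (SVM). They concluded that they had no theoretical explanation for the improvement after the first epoch, and they posed the advantage of the SVM as an open problem.

Existing theory covers the two ends of training. Online-to-batch conversion applies to the first epoch \cite{fs,ccg,cotter}, and sample compression applies once all training examples are classified correctly \cite{hk}. The two give the same margin bound, which is already minimax optimal, so a worst-case bound in terms of the margin alone cannot show an improvement. Between the two ends, every iterate depends on the examples it is about to see. The update is also discontinuous, so one changed decision can alter the rest of the trajectory.

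Our starting point is an idea of \citet{lz}, who studied population gradient methods on the logistic loss with zero margin. They showed by reflection that, under spherical symmetry, the force turning the weight toward the target is exactly linear and does not depend on the norm. The slowly growing norm only sets the clock. For the Perceptron, this linearity suggests that the errors of different iterates cancel when they are combined. We prove that the cancellation survives the reuse of a finite sample, and that it improves as repeated epochs increase the norm. Our contributions, in the order of the sections, are the following.

\begin{itemize}
\item In Section~\ref{sec:general} we show that, with high probability, every epoch follows one of $\exp(\widetilde O(d))$ one-pass algorithms that are fixed before the data are drawn. This holds however many mistakes the epoch contains, and it extends online-to-batch conversion to all epochs.
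\item In Section~\ref{sec:lc} we treat isotropic log-concave inputs. After $k$ epochs a random iterate has error $O((d/kn)^{1/3})+\widetilde O(d/n)$, and the average of the normalized iterates has error $\widetilde O((d/n)^{2/3}k^{-1/6}+d/n)$.
\item In Section~\ref{sec:gauss} we prove the latter rate for the vote itself under Gaussian inputs. We also prove lower bounds for the first epoch, which show that the error itself decreases.
\end{itemize}

Together these results answer both questions of \citet{fs} in the Gaussian model. After one epoch the vote is polynomially worse than the SVM. After $(n/d)^2$ epochs it has the same rate, up to logarithms.

\subsection{Related Work}
We discuss only the work that is closest in its results or its methods.

\paragraph{Perceptron Dynamics without a Margin.}
\citet{baum} proved that the Perceptron learns in polynomial time from uniformly distributed examples, and \citet{dkm} gave a lower bound on its mistakes. \citet{br} derived the learning curve $(d/n)^{1/3}$ of the current iterate by methods of statistical physics. \citet{ktr} recently obtained this exponent for online softmax training in a thermodynamic limit. All of these analyses use a fresh example at every step. The formula for the mean Perceptron update is classical, and \citet{mm} control its empirical version at a single weight vector to analyze a full-batch method. We need control along a trajectory that moves throughout the epoch. Summing a linearized recursion to study an average is the method of \citet{pj}.

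\paragraph{Generalization under Data Reuse.}
Multi-pass stochastic gradient descent has been analyzed by stability for smooth losses \cite{hrs} and by operator methods for least squares \cite{prb}. For nonsmooth convex losses in high dimension, a second epoch can already overfit \cite{vkl}. Paying for adaptivity by description length is a standard principle \cite{dwork}. Our family of one-pass algorithms resembles the experts of \citet{bps}, and anti-concentration plays a role for us similar to the one it has in smoothed online learning \cite{bs}. To our knowledge, the multi-epoch rates above have not been obtained before.

\section{Preliminaries}
The inputs $\bx\in\mathbb R^d$ are labeled by $y=\sgn(\bv^\top\bx)$ for an unknown unit vector $\bv$. We write $\bz=y\bx$, so that $\bv^\top\bz\ge0$. A sample of $n$ independent examples is presented for $k$ epochs. The order in each epoch is a permutation chosen independently of the data, and we condition on these permutations. Both a fixed cyclic order and random reshuffling are allowed. Let $T=kn$ and let $\bz_t$ be the example presented at step $t$. The Perceptron is
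\[
\bw_0=\mathbf 0,\qquad \bw_t=\bw_{t-1}+\chi_t\bz_t,\qquad \chi_t=\ind\{\bw_{t-1}^\top\bz_t\le0\},
\]
and it makes $M=\sum_{t\le T}\chi_t$ mistakes. For a fresh test example $\bz$, let $\err(\bw)=P(\bw^\top\bz\le0)$, and let $\overline\bw=\bw/\|\bw\|$. We study three prediction rules from \cite{fs}.
\begin{itemize}
\item \textbf{Random iterate}: $\err_{\rm rand}=\frac1T\sum_{t=1}^T\err(\bw_t)$.
\item \textbf{Normalized average}: $\err_{\rm avg}=\err\big(\sum_{t=1}^T\overline\bw_t\big)$.
\item \textbf{Vote}: $\err_{\rm vote}=P\big(\sum_{t=1}^T\sgn(\bw_t^\top\bz)\le0\big)$.
\end{itemize}
These errors are functions of the training sample. Markov's inequality gives $\err_{\rm vote}\le2\err_{\rm rand}$.

\paragraph{Notation.}
We write $\theta(\bw)$ for the angle between $\bw$ and $\bv$, with $\theta(\mathbf 0)=\pi$ and $\overline{\mathbf 0}=\mathbf 0$. For a function $F$ we put
\[
\langle F\rangle_{\bw}=\E\big[F(\bz)\ind\{\bw^\top\bz\le0\}\big].
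\]
Thus $\langle\bz\rangle_\bw$ is the mean update on a fresh example. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O$ hides powers of $\ln(dkn)$.

\section{General Separable Distributions}\label{sec:general}
We first handle the dependence created by repetition. The proofs are in Appendix~\ref{app:general}. The following condition is mild, because $K$ enters the bounds only through its logarithm.

\begin{assume}\label{ass:mild}
We have $\E\|\bx\|^2\le d$. For some $K\ge1$, we have $P(|\bu^\top\bx|\le\epsilon)\le K\epsilon$ for all unit vectors $\bu$ and all $\epsilon>0$.
\end{assume}

Throughout the paper,
\[
N=3Kdkn,\qquad \Lambda=\ln N,\qquad \lambda=50d\Lambda,\qquad \delta=N^{-24}.
\]
An epoch depends on the earlier epochs only through its starting point. Rounding that point is not enough, since a rounding error may reverse a decision. We therefore also record the decisions that are at risk.

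Fix a maximal $\delta$-separated subset $\mathcal N$ of $\mathcal W=\{\bw:\bv^\top\bw\ge N^{-4},\ \|\bw\|\le N^3\}$. A \emph{shadow run} is specified by a starting point $\bu_0\in\mathcal N$ and a string of $6d$ bits. It reads one epoch, and at each step it either adds the example or keeps its weight. Step $t$ is a \emph{close call} if $|\bu_{t-1}^\top\bz_t|\le\delta\|\bz_t\|$. At a close call the next unused bit decides whether to update. At all other steps, or when no bit is left, the Perceptron rule decides. We also count the exact Perceptron started at $\mathbf 0$ as a shadow run.

\begin{lemma}\label{lem:shadow}
There are at most $N^{35d}$ shadow runs. Under Assumption~\ref{ass:mild}, with probability at least $1-3N^{-3}$, every epoch has a shadow run that makes the same updates as the Perceptron and stays within distance $\delta$ of it.
\end{lemma}

A fixed shadow run sees independent examples, so martingale inequalities apply to it. A union bound transfers them to the Perceptron.

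\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{ass:mild}, fix at most $N^{3d}$ pairs $(F,s)$ with $\E e^{2|F(\bz)|}\le N^2$ and $0<s\le1$. With probability at least $1-4N^{-3}$, the event of Lemma~\ref{lem:shadow} holds and, for every pair and every epoch $I\subset\{1,\dots,T\}$,
\[
\Big|\sum_{t\in I}\big(\chi_tF(\bz_t)-\langle F\rangle_{\bw_{t-1}}\big)\Big|
\le s\sum_{t\in I}\big\langle e^{|F|}-1\big\rangle_{\bw_{t-1}}+\frac\lambda s .
\]
\end{lemma}

\begin{thm}\label{thm:otb}
Under Assumption~\ref{ass:mild}, with probability at least $1-1/N$,
\[
\frac{M}{2kn}-\frac{3\lambda}n\le\err_{\rm rand}\le\frac{2M}{kn}+\frac{8\lambda}n .
\]
\end{thm}

\begin{remark}
If the data have radius $R$ and margin $\gamma$, then $M\le R^2/\gamma^2$ \cite{novikoff}. Hence $\err_{\rm vote}\le4R^2/(\gamma^2kn)+16\lambda/n$. Up to a constant, the bound of \cite{fs} is divided by the number of epochs until it reaches the level $d\Lambda/n$.
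\end{remark}

\begin{remark}
An epoch with $m$ mistakes could also be described by their positions, as in sample compression. That takes about $m\ln n$ bits and permits a deviation as large as $m$, which hides any cancellation among the updates. Lemma~\ref{lem:transfer} permits a deviation of only about $\sqrt{m\lambda}+\lambda$. The faster rates below rest on this difference.
\end{remark}

\section{Log-concave Distributions}\label{sec:lc}
We now compute rates in the absence of a margin, with proofs in Appendix~\ref{app:lc}. The Perceptron counterpart of Lemma~1 of \citet{lz} is the following identity.

\begin{prop}\label{prop:drift}
If $\bx$ is spherically symmetric with finite mean and $\bw\ne\mathbf 0$, then $\langle\bz\rangle_\bw=\kappa(\bv-\overline\bw)$, where $\kappa=\frac12\E|\bv^\top\bx|$.
\end{prop}

Summing the identity shows that $\sum_t(\bv-\overline\bw_t)$ is a multiple of $\bw_T$, plus the fluctuation bounded in Lemma~\ref{lem:transfer}. A slowly growing norm therefore forces an accurate average. An approximate identity is enough for this argument.

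\begin{assume}\label{ass:lc}
We have $d\ge3$, and $\bx$ has a log-concave density with mean zero and identity covariance.
\end{assume}

This implies Assumption~\ref{ass:mild} with $K=2$ \cite{lv}, and we use this value from now on.

\begin{lemma}\label{lem:lc}
Under Assumption~\ref{ass:lc}, there is a symmetric matrix $H\succeq cI$ such that, for every $\bw$ with $\theta=\theta(\bw)$ and every unit vector $\be$:
1)~$\langle e^{c|\be^\top\bz|}\rangle_\bw\le C\theta$;
2)~$P(\bw^\top\bz\le0,\ \bv^\top\bz\ge c\theta)\ge c\theta$;
3)~$\|\langle\bz\rangle_\bw-H(\bv-\overline\bw)\|\le C\theta^2$.
\end{lemma}

The remainder in 3) has the same order as the progress along $\bv$ guaranteed by 2), so the norm also controls the sum of the remainders. Define
\[
\tau=\Big(\frac d{kn}\Big)^{1/3}+\frac{\Lambda^3d}n,\qquad
\Theta=\sum_{t=0}^{T-1}\theta(\bw_t),\qquad W=\max_{t\le T}\|\bw_t\|.
\]

\begin{thm}\label{thm:lc}
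Under Assumption~\ref{ass:lc}, with probability at least $1-1/N$, we have $\Theta\le CT\tau$, $W^2\le CdT\tau$, and
\[
\err_{\rm rand}\le C\tau,\qquad \err_{\rm avg}\le C\sqrt{\Lambda\,\tau\,\frac dn}.
\]
\end{thm}

\begin{remark}
The optimal error is of order $d/n$. Every consistent homogeneous halfspace attains it, including the hard-margin SVM \cite{bl}. Up to logarithms, our bound for the average is the geometric mean of this optimum and the bound for one iterate. It equals $\widetilde O((d/n)^{2/3}k^{-1/6}+d/n)$.
\end{remark}

\section{The Vote under Gaussian Distribution}\label{sec:gauss}
A vote takes a median separately for each test point, so the linear identity does not control it directly. We use the symmetry in full. The proofs are in Appendix~\ref{app:gauss}.

\begin{assume}\label{ass:gauss}
We have $d\ge5$, and $\bx$ is a standard Gaussian vector.
\end{assume}

Fix a shadow run and an epoch, and number its steps $1,\dots,n$. Let $\mathbb S$ be the unit sphere of $\bv^\perp$. Write
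\[
\bu_t=p_t\bv+\rho_t\omega_t,\qquad \bz_t=a_t\bv+b_t\omega_{t-1}+r_t\xi_t,
\]
where $\rho_t,r_t\ge0$, $\omega_t,\xi_t\in\mathbb S$ and $\xi_t\perp\omega_{t-1}$. If $\rho_0=0$, fix $\omega_0$ arbitrarily. At a step without an update, keep $\omega_t=\omega_{t-1}$. Let $\phi_t$ be the angle between $\omega_{t-1}$ and $\omega_t$. We call the sequence $(a_t,b_t,r_t)_{t\le n}$ the \emph{shape} of the run.

\begin{lemma}\label{lem:walk}
Under Assumption~\ref{ass:gauss}, the shape determines the update decisions and all of $p_t,\rho_t,\phi_t$. Given the shape, $\omega_t$ is a Markov chain that turns by the angle $\phi_t$ in a uniformly random direction. Its transition operator at step $t$ preserves the uniform measure on $\mathbb S$ and has norm at most $\exp(-\frac13\sin^2\phi_t)$ on the mean-zero functions in $L^2(\mathbb S)$.
\end{lemma}

A test example is a positive multiple of $B\bv+\sqrt{d-1}\,\be$. Here $\be$ is uniform on $\mathbb S$, and $B$ is the absolute value of an independent Student variable with $d-1$ degrees of freedom. The vote of $\bu_t$ is
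\[
\sigma_t=\sgn(Bp_t+\rho_tU_t),\qquad U_t=\sqrt{d-1}\,\be^\top\omega_t .
\]

\subsection{Later Epochs}
The union bound over shadow runs costs $O(d\Lambda)$ in the exponent, which is too much to charge to one test direction. The next lemma divides this cost among $d-2$ directions, so that a typical one pays only $O(\Lambda)$.

\begin{lemma}\label{lem:dilute}
Under Assumption~\ref{ass:gauss}, fix a shadow run and an epoch. Let $Z\ge1/2$ be a bounded function of the shape and of $(U_0,\dots,U_n)$. Suppose that its mean over $\be$ and the chain, given the shape, is at most $1$. Then
\[
\E\exp\Big(\frac{d-2}2\,\E_\be\ln Z\Big)\le1,
\]
where the outer expectation is over the training sample.
\end{lemma}

\begin{thm}\label{thm:vote}
Under Assumption~\ref{ass:gauss}, with probability at least $1-1/N$,
\[
\err_{\rm vote}\le C\Lambda^7\sqrt{\tau\,\frac dn}
=\widetilde O\Big(\Big(\frac dn\Big)^{2/3}k^{-1/6}+\frac dn\Big).
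\]
\end{thm}

\subsection{The First Epoch}
A decreasing upper bound does not by itself prove an improvement. For that we need a lower bound at $k=1$.

\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass:gauss}, let $k=1$, $n\ge C$ and $\ln^2n\le d\le n/\ln^5n$. Then
\[
\E\err_{\rm rand}\ge c(d/n)^{1/3},\qquad
\min\{\E\err_{\rm vote},\ \E\err_{\rm avg}\}\ge c(d/n)^{2/3}.
\]
\end{thm}

\begin{corollary}\label{cor:improve}
For the same $n$ and $d$, and $1\le k\le(n/d)^2$, the ratio of the expected error after $k$ epochs to the expected error after one epoch is at most
\[
\begin{cases}
C\big(k^{-1/3}+\Lambda^3(d/n)^{2/3}\big)&\text{for the random iterate},\\
C\Lambda^2k^{-1/6}&\text{for the normalized average},\\
C\Lambda^9k^{-1/6}&\text{for the vote}.
\end{cases}
\]
\end{corollary}

\begin{remark}
For the random iterate, a constant number of epochs already halves the error. For the other two rules we need polylogarithmically many epochs, and we have not optimized the logarithms. All three upper bounds are tight up to logarithms at $k=1$ by Theorem~\ref{thm:lower}, and at $k=(n/d)^2$ by the lower bound of \cite{bl}. We do not prove matching lower bounds in between.
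\end{remark}

\section{Conclusion}
We have shown that repeated epochs improve the unmodified voted Perceptron on Gaussian data, from an error of order $(d/n)^{2/3}$ to the rate $d/n$ of the SVM, up to logarithms. Repetition lets the norm keep growing, which narrows the band of examples that cause updates. The nearly linear drift then cancels the motion of the iterates, down to the sampling noise of that band. Our arguments control sums over time with equal weights. They do not cover the last iterate or the unnormalized average, and they give no improvement for kernels with $d\ge n$. These cases, and the vote without spherical symmetry, remain open.

\appendix
\section{Missing Proofs in Section \ref{sec:general}}\label{app:general}

\paragraph{Proof of Lemma \ref{lem:shadow}.}
\begin{proof}
A volume comparison gives $|\mathcal N|\le(3N^{27})^d\le N^{28d}$. Hence at most $N^{34d}$ runs start in $\mathcal N$, and one more starts at the origin. The latter serves for the first epoch.

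Except with probability $ndN^{-4}+KN^{-4}\le2N^{-3}$, all examples have norm at most $N^2$ and $\bv^\top\bz_1\ge N^{-4}$. Since $\bw_1=\bz_1$ and $\bv^\top\bw_t$ never decreases, every later epoch then starts in $\mathcal W$.

Fix an epoch and a run that starts in $\mathcal N$. All its iterates have norm at least $N^{-4}$, so a close call implies $|\overline\bu_{t-1}^\top\bz_t|\le N^{-20}\|\bz_t\|$. Given the earlier examples of this epoch,
\begin{equation}\label{eq:close}
P(\text{close call})\le KN^{-10}+P(\|\bx\|>N^{10})\le N^{-8}.
\end{equation}
The run therefore has at least $6d$ close calls with probability at most $\binom n{6d}N^{-48d}\le N^{-42d}$. Except with probability $kN^{-8d}\le N^{-3}$, every such run has fewer than $6d$ close calls in every epoch.

Now consider a true epoch that starts at $\bw\in\mathcal W$, and choose $\bu_0\in\mathcal N$ within $\delta$ of $\bw$. Translate the true trajectory by $\bu_0-\bw$. Let the bit string list the true decisions at the first $6d$ close calls of the translated trajectory, padded with zeros if necessary. At any step that is not a close call, the true and the translated weights give the example the same sign. By induction, the resulting shadow run equals the translated trajectory up to its $6d$-th close call. That call never occurs, so the two agree for the whole epoch.
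\end{proof}

\paragraph{Proof of Lemma \ref{lem:transfer}.}
We use a standard martingale bound. Let $X_t$ be adapted, let $I$ be a fixed interval, and let $0<s\le1$ and $h>0$. Then, with probability at least $1-2e^{-h}$,
\begin{equation}\label{eq:mart}
\Big|\sum_{t\in I}(X_t-\E_{t-1}X_t)\Big|\le s\sum_{t\in I}\E_{t-1}\big(e^{|X_t|}-1\big)+\frac hs .
\end{equation}
Indeed, $e^{\pm sx}\le1\pm sx+s^2(e^{|x|}-1)$. Thus $\exp\big(\pm s\sum(X_t-\E_{t-1}X_t)-s^2\sum\E_{t-1}(e^{|X_t|}-1)\big)$ is a supermartingale, and Markov's inequality applies.

\begin{proof}
For each shadow run, epoch and pair, apply \eqref{eq:mart} with $h=\lambda-1$, where $X_t$ is $F(\bz_t)$ times the update indicator of that run. The total failure probability is at most $2ekN^{38d}N^{-50d}\le N^{-3}$.

For the run supplied by Lemma~\ref{lem:shadow}, we have $X_t=\chi_tF(\bz_t)$. Its decision rule at step $t$, viewed as a function of the example, agrees with $\ind\{\bw_{t-1}^\top\bz\le0\}$ outside the set of close calls. In the first epoch the two agree everywhere. By \eqref{eq:close} and Cauchy--Schwarz, the two conditional means in \eqref{eq:mart} are within $N^{-3}$ of $\langle F\rangle_{\bw_{t-1}}$ and $\langle e^{|F|}-1\rangle_{\bw_{t-1}}$. The total error is at most $2nN^{-3}\le1/s$.
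\end{proof}

\paragraph{Proof of Theorem \ref{thm:otb}.}
\begin{proof}
If $0\le F\le1$, then $e^F-1\le2F$. Taking $s=1/4$ in Lemma~\ref{lem:transfer} and summing over the epochs gives
\begin{equation}\label{eq:bounded}
\frac12\sum_{t=0}^{T-1}\langle F\rangle_{\bw_t}-4k\lambda\le\sum_{t=1}^T\chi_tF(\bz_t)\le\frac32\sum_{t=0}^{T-1}\langle F\rangle_{\bw_t}+4k\lambda .
\end{equation}
Take $F=1$. Since $\err(\bw_0)=1$, the sum $\sum_{t<T}\err(\bw_t)$ lies between $T\err_{\rm rand}$ and $T\err_{\rm rand}+1$. Both inequalities follow.
\end{proof}

\section{Missing Proofs in Section \ref{sec:lc}}\label{app:lc}

\paragraph{Proof of Proposition \ref{prop:drift}.}
\begin{proof}
Almost surely, the update equals $\frac12(\sgn(\bv^\top\bx)-\sgn(\bw^\top\bx))\bx$. For a unit vector $\bu$, pair $\bx$ with its reflection in the line spanned by $\bu$. The components orthogonal to $\bu$ cancel, which gives $\E[\sgn(\bu^\top\bx)\bx]=2\kappa\bu$.
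\end{proof}

\paragraph{Proof of Lemma \ref{lem:lc}.}
\begin{proof}
Let $E$ be a three-dimensional subspace containing $\bv,\bw,\be$. The marginal density $f$ of $\bx$ on $E$ is isotropic and log-concave. We use two known facts about such densities.
\begin{itemize}
\item We have $f(x)\le Ce^{-c\|x\|}$ everywhere, and $f(x)\ge c$ for $\|x\|\le c$ \cite{lv,klt}.
\item Let $J(x)=\int_0^\infty r^3f(rx)\,dr$. The positively homogeneous function $J^{-1/4}$ is convex. This is Ball's theorem \cite{ball}; see \cite[Section 2.5]{bgvv} for densities that are not even.
\end{itemize}
The projection of $\bz$ on $E$ has density $f(x)+f(-x)$ on $\{\bv^\top x\ge0\}$. The mistakes form a wedge of angle $\theta$, one face of which lies in $\bv^\perp$. Integrating the upper bound on $f$ over the wedge gives 1). For 2), integrate the lower bound over the points of the wedge whose angle from that face is in $[\theta/4,\theta/2]$ and whose distance from the edge is at least a small constant.

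For 3), we construct $H$ with $cI\preceq H\preceq CI$, so only the case $\theta\le\pi/4$ needs proof. The first fact gives $c\le J\le C$ on the unit sphere. A convex positively homogeneous function that is bounded by $C$ on the sphere is $C$-Lipschitz. Hence $\widetilde J(x)=J(x)+J(-x)$ is $C$-Lipschitz on the sphere.

Write $\overline\bw=\cos\theta\,\bv+\sin\theta\,\ba$, where $\ba$ is a unit vector orthogonal to $\bv$. Parametrize the upper hemisphere of $E$ by $x=\sin\beta\,\bv+\cos\beta\,\zeta$, with $\zeta$ on the unit circle of $E\cap\bv^\perp$. The wedge is
\[
0\le\beta\le\arctan\big(\tan\theta\,(\ba^\top\zeta)_-\big)=\theta(\ba^\top\zeta)_-+O(\theta^2).
\]
The projection of $\langle\bz\rangle_\bw$ on $E$ is the integral of $x\widetilde J(x)\cos\beta\,d\beta\,d\zeta$ over this set. It equals
\begin{equation}\label{eq:wedge}
\theta\int\zeta\,(\ba^\top\zeta)_-\widetilde J(\zeta)\,d\zeta+O(\theta^2)
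=-\frac\theta2\int\zeta\,(\ba^\top\zeta)\widetilde J(\zeta)\,d\zeta+O(\theta^2),
\end{equation}
where we paired $\zeta$ with $-\zeta$. All implied constants are absolute.

For $\ba\perp\bv$, define $H\ba=-\lim_{\epsilon\downarrow0}\langle\bz\rangle_{\bv+\epsilon\ba}/\epsilon$. By \eqref{eq:wedge}, the limit exists and lies in $\bv^\perp$. Moreover, for $\be\perp\bv$ and any $E$ containing $\bv,\ba,\be$,
\[
\be^\top H\ba=\frac12\int(\be^\top\zeta)(\ba^\top\zeta)\widetilde J(\zeta)\,d\zeta .
\]
This expression is symmetric in $\ba$ and $\be$. Hence $H$ is linear and symmetric on $\bv^\perp$, with eigenvalues in $[c,C]$. Set $H\bv=\bv$. Since $\bv-\overline\bw=-\theta\ba+O(\theta^2)$ and $\be$ was arbitrary, \eqref{eq:wedge} gives 3).
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lc}.}
\begin{proof}
Write $\theta_t=\theta(\bw_t)$. Part 1) of Lemma~\ref{lem:lc} gives $\err(\bw)\le C\theta(\bw)$ and $\langle\|\bz\|^2\rangle_\bw\le Cd\,\theta(\bw)$. At $\bw=\mathbf 0$ it gives exponential tails for every coordinate. Thus, except with probability $N^{-3}$, all examples satisfy $\|\bz_t\|^2\le R^2:=Cd\Lambda^2$.

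Apply Lemma~\ref{lem:transfer} to the following pairs. With $s=1/4$, take
\[
F_1=\min\{\|\bz\|^2/R^2,1\},\qquad F_2=\min\{\bv^\top\bz/\tau,1\},\qquad F_3=\min\{\bv^\top\bz,1\}.
\]
With $s_0=\sqrt{\Lambda d/(n\tau)}\le1$, take the functions $c\,\be^\top\bz$, where $\be$ ranges over a $\frac12$-net of the unit sphere of size at most $5^d$. Here $c$ is small enough that $\E e^{2c|\be^\top\bz|}\le4$ and part 1) applies. The total failure probability is at most $5N^{-3}$.

\emph{The norm and the angles.} An update increases $\|\bw\|^2$ by at most $\|\bz_t\|^2$. Since $k\Lambda^2\lambda\le50T\tau$, inequality \eqref{eq:bounded} for $F_1$ gives
\[
W^2\le Cd\,\Theta+4kR^2\lambda\le Cd(\Theta+T\tau).
\]
Part 2) gives $\langle F_2\rangle_{\bw_t}\ge c\theta_t\min\{1,\theta_t/\tau\}\ge c(\theta_t-\tau)$. Also $\sum_t\chi_tF_2(\bz_t)\le\bv^\top\bw_T/\tau\le W/\tau$. Using \eqref{eq:bounded} and $d/\tau^2\le T\tau$, we obtain
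\[
\Theta\le CT\tau+CW/\tau\le CT\tau+C\sqrt{T\tau(\Theta+T\tau)}.
\]
Hence $\Theta\le CT\tau$ and $W^2\le CdT\tau$. Since $\theta_T\le\theta_0$, we also have $\err_{\rm rand}\le C\Theta/T\le C\tau$.

\emph{The average.} Let $\epsilon=\sqrt{\Lambda\tau d/n}$. Then $W\le CT\epsilon$ and $k\lambda\le CT\epsilon$. Part 2) and \eqref{eq:bounded} for $F_3$ give $\sum_{t<T}\theta_t^2\le C(W+k\lambda)\le CT\epsilon$. The linear functions give
\[
\Big\|\bw_T-\sum_{t<T}\langle\bz\rangle_{\bw_t}\Big\|\le C\big(s_0\Theta+k\lambda/s_0\big)\le CT\epsilon .
\]
By part 3), $\|H\sum_{t<T}(\bv-\overline\bw_t)\|\le CT\epsilon$. Shifting the index range adds one unit vector, so $\|\bv-\frac1T\sum_{t=1}^T\overline\bw_t\|\le C\epsilon$. Finally, $\err(\bu)\le C\theta(\bu)\le C\|\bu-\bv\|$ for every $\bu$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:gauss}}\label{app:gauss}
We use some elementary facts about the test example. The density of $B$ is at most $C$ everywhere and at least $c$ on $[0,1]$. For fixed $\omega\in\mathbb S$, the variable $U=\sqrt{d-1}\,\be^\top\omega$ has variance one and a symmetric unimodal density bounded by $C$. For $x>0$ it satisfies $P(U\le-x)\le e^{-x^2/2}$ and $P(|U|<x)\ge c\min\{1,x\}$.

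\paragraph{Proof of Lemma \ref{lem:walk}.}
\begin{proof}
Given the past, the variables $a_t,b_t,r_t,\xi_t$ are independent. Here $a_t$ is half-normal, $b_t$ is standard normal, $r_t^2$ is chi-square with $d-2$ degrees of freedom, and $\xi_t$ is uniform on the unit sphere of $\{\bv,\omega_{t-1}\}^\perp$. The law of the triple does not depend on the past. Conditioning on all triples therefore leaves the conditional law of $\xi_t$ unchanged.

The decision of the run, which we again call $\chi_t$, depends on the example only through $p_{t-1}a_t+\rho_{t-1}b_t$ and $\|\bz_t\|$. The recursions are
\begin{equation}\label{eq:rec}
p_t=p_{t-1}+\chi_ta_t,\qquad \rho_t\omega_t=(\rho_{t-1}+\chi_tb_t)\omega_{t-1}+\chi_tr_t\xi_t .
\end{equation}
This proves the first two claims, and shows that $\sin\phi_t=r_t/\rho_t$ at an update.

Turning by $\phi$ in a uniform direction preserves the uniform measure. It multiplies a spherical harmonic of degree $j$ by the normalized Gegenbauer polynomial at $\cos\phi$. By Laplace's formula, this number is $\E(\cos\phi+iS\sin\phi)^j$, where $S$ is a coordinate of a uniform unit vector in $\mathbb R^{d-2}$. Since $\E S^2\le1/3$, its modulus for $j\ge1$ is at most
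\[
\E(\cos^2\phi+S^2\sin^2\phi)^{1/2}\le\big(1-\tfrac23\sin^2\phi\big)^{1/2}\le\exp\big(-\tfrac13\sin^2\phi\big).\qedhere
\]
\end{proof}

By rotation invariance, the law of $(U_t)$ given the shape is the same as if $\be$ were fixed and $\omega_0$ were uniform. When we average over both $\be$ and the chain, we may thus treat every $\omega_t$ as uniform.

\paragraph{Proof of Lemma \ref{lem:dilute}.}
We use the inequality of \citet{cll}. If $\xi$ is a uniform unit vector in $\mathbb R^l$ with $l\ge2$, and $f_1,\dots,f_l\ge0$, then
\begin{equation}\label{eq:cll}
\E\prod_{i=1}^lf_i(\xi^{(i)})^{1/2}\le\prod_{i=1}^l\big(\E f_i(\xi^{(i)})\big)^{1/2},
\end{equation}
where $\xi^{(i)}$ are the coordinates of $\xi$ in an orthonormal basis.

\begin{proof}
Condition on the shape. For fixed $\be$, let $Z_t(\be)=\E[Z\mid\omega_0,\dots,\omega_t]$. The law of $U_{t+1}$ given $\omega_0,\dots,\omega_t$ depends only on $U_t$. Hence $Z_t(\be)$ is a function of $U_0,\dots,U_t$. Given the past, we can therefore write
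\[
Z_t(\be)/Z_{t-1}(\be)=f_\be(\be^\top\xi_t),\qquad \E_{\xi_t}f_\be(\be^\top\xi_t)=1.
\]
Draw a uniformly random orthonormal basis $\zeta_1,\dots,\zeta_{d-2}$ of $\{\bv,\omega_{t-1}\}^\perp$. Put $\be_i=\cos\psi\,\omega_{t-1}+\sin\psi\,\zeta_i$, with an independent angle $\psi$ distributed so that each $\be_i$ is uniform on $\mathbb S$. By Jensen's inequality,
\[
\exp\Big(\frac{d-2}2\E_\be\ln f_\be(\be^\top\xi_t)\Big)\le\E_{\psi,\zeta}\prod_{i=1}^{d-2}f_{\be_i}\big(\sin\psi\,\zeta_i^\top\xi_t\big)^{1/2}.
\]
By \eqref{eq:cll}, the right side has mean at most $1$ over $\xi_t$. Thus $\exp(\frac{d-2}2\E_\be\ln Z_t)$ is a supermartingale. Its initial value is at most $1$, because $\E_\be\ln Z_0\le\ln\E_\be Z_0\le0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:vote}.}
We begin with an estimate on the shape. For an interval $I$ of steps of a shadow run, let $\Theta_I=\sum_{t\in I}\theta(\bu_{t-1})$.

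\begin{lemma}\label{lem:window}
Fix a shadow run, an epoch and $h\ge1$. With probability at least $1-6n^2e^{-h}$, for every interval $I$, each of the sums
\[
\sum_{t\in I}\chi_t,\qquad\sum_{t\in I}\chi_t\ind\{r_t^2\ge d/4\},\qquad-\sum_{t\in I}\chi_tb_t
\]
lies in $[c\Theta_I-Ch,\ C\Theta_I+Ch]$. On this event, suppose that all examples have norm at most $R$ and that $\rho_s,\dots,\rho_{t-1}\ge C_1R^2$, for a suitable absolute constant $C_1$. Then
\begin{equation}\label{eq:down}
\rho_t\le\rho_s-c\Theta_{(s,t]}+Ch .
\end{equation}
\end{lemma}
\begin{proof}
Every nonzero iterate has angle $\theta\le\pi/2$. For the exact Perceptron rule, the three conditional means are $\theta/\pi$, $P(r_t^2\ge d/4)\,\theta/\pi$ and $\kappa\sin\theta$. The last value comes from Proposition~\ref{prop:drift}. All three are comparable to $\theta$. Polar coordinates give $\E_{t-1}(e^{|X_t|}-1)\le C\theta$ for each summand $X_t$. By \eqref{eq:close}, close calls change these quantities by at most $CN^{-4}$ per step. A first step from the origin contributes $O(1)$. Now apply \eqref{eq:mart} with a small constant parameter, and take a union bound over the intervals.

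By \eqref{eq:rec}, $\rho_j\le\rho_{j-1}+\chi_j\big(b_j+R^2/(2\rho_{j-1})\big)$. Summing this and using the first and third sums gives \eqref{eq:down} for large $C_1$.
\end{proof}

We can now prove the theorem.

\begin{proof}
If $k>(n/d)^2$, then $\tau\le2\Lambda^3d/n$, and the claim follows from $\err_{\rm vote}\le2\err_{\rm rand}\le C\tau$. If $\tau$ exceeds a fixed positive constant, then $d/n\ge c\Lambda^{-3}$ and the claim is trivial. We may thus assume that $k\le(n/d)^2$ and that $\tau$ is small.

Work on the event from the proof of Theorem~\ref{thm:lc}. Assume also that Lemma~\ref{lem:window} holds with $h=\lambda$ for all runs and epochs, which fails with probability at most $N^{-3}$. For each epoch, select a shadow run by Lemma~\ref{lem:shadow}. By \eqref{eq:close}, replacing the true voters by the selected shadow voters changes the test error by at most $TN^{-8}$. We analyze the shadow voters and write $\theta_t=\theta(\bu_t)$. Their angles sum to at most $CT\tau$. Their norms are at most $W+1\le C\Lambda^{3/2}n$, since $T\tau\le2\Lambda^3n^2/d$.

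\emph{Step 1: the selected runs mix.} Let $D=C_2d\Lambda^{5/2}$ with $C_2$ large, and recall that $R^2=Cd\Lambda^2$. When $\rho_t\ge D$, we have $\theta_t\ge\rho_t/\|\bu_t\|\ge cC_2\lambda/n$. By \eqref{eq:down}, a whole epoch spent above $D$ therefore decreases $\rho$ by at least $1$. This exceeds the jump of at most $2\delta$ between consecutive selected runs. A stretch above $D$ starts below $D+R+1$. It contains at most two partial epochs, and each adds at most $C\lambda$. Hence $\rho_t\le2D$ at all times.

Every update with $r_t^2\ge d/4$ consequently has $\sin^2\phi_t\ge d/(16D^2)$. Let $\ell=C_3d\Lambda^6$. Call a shape \emph{regular} if every interval $I$ with $\Theta_I\ge\ell$ satisfies $\sum_{t\in I}\sin^2\phi_t\ge9\Lambda$. For large $C_3$, Lemma~\ref{lem:window} shows that all selected runs have regular shapes. By Lemma~\ref{lem:walk}, the transition operator across such an interval has norm at most $N^{-3}$ on mean-zero functions.

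\emph{Step 2: an exponential moment for one fixed run.} Fix any shadow run and epoch, and condition on a regular shape. Fix $B\in(0,1]$ and a constant $\epsilon\in(0,1]$, to be chosen in Step 4. Define
\[
L=5\sqrt\Lambda,\qquad s=\frac{\epsilon B}{4\ell L},\qquad \mu_t=\E_\be\sigma_t=P(|U|<B\cot\theta_t),\qquad \nu_t=\min\{1,B/\theta_t\}.
\]
Call voter $t$ \emph{uncertain} if $\theta_t\ge B/L$. Partition $\{1,\dots,n\}$ into consecutive segments on which $\sum\theta_t\in[\ell,2\ell]$, except that the last sum may be smaller. For a segment $S$, let $n_S$ be the number of its uncertain voters, and let $X_S$ be the sum of $\mu_t-\sigma_t$ over them. Then $n_S\le2\ell L/B$. An uncertain voter has $1/\theta_t\le L\nu_t/B$, so Cauchy--Schwarz gives
\[
n_S^2\le\frac{2\ell L}B\sum_{t\in S}\nu_t .
\]
Put $Y_S=e^{2sX_S}$. Then $Y_S\le e^2$. By Jensen's inequality and Hoeffding's lemma,
\[
1\le\E Y_S\le\exp(2s^2n_S^2)\le\exp\Big(s\epsilon\sum_{t\in S}\nu_t\Big).
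\]

Let $S_1,\dots,S_q$ be the segments of one parity. By the Markov property,
\[
\E\prod_jY_{S_j}=\langle1,A_1P_1A_2\cdots P_{q-1}A_q1\rangle_{L^2(\mathbb S)} .
\]
Here $A_j$ is the transition operator from the first to the last time of $S_j$, weighted by $Y_{S_j}$. It satisfies $\|A_j\|\le e^2$ and $\langle1,A_j1\rangle=\E Y_{S_j}$. The operator $P_j$ crosses a complete segment. Thus $P_j=\Pi+\mathcal E_j$, where $\Pi$ projects on the constants and $\|\mathcal E_j\|\le N^{-3}$.

Expand the product. Each term factorizes at its copies of $\Pi$. A factor that contains $i\ge1$ of the operators $\mathcal E_j$ has modulus at most $(e^4N^{-3})^i$, and every other factor is some $\E Y_{S_j}$. Since all these means are at least $1$, and $N\ge30n$,
\[
\E\prod_jY_{S_j}\le(1+e^4N^{-3})^n\prod_j\E Y_{S_j}\le2\prod_j\E Y_{S_j}.
\]
Cauchy--Schwarz over the two parities now yields
\begin{equation}\label{eq:mgf}
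\E e^{sG}\le2,\qquad\text{where } G=\sum_SX_S-\epsilon\sum_{t=1}^n\nu_t .
\end{equation}

\emph{Step 3: all runs at once.} Let $Z=\frac12+\frac14e^{sG}$ for a regular shape, and $Z=1$ otherwise. By \eqref{eq:mgf}, Lemma~\ref{lem:dilute} applies. It gives $\E_\be\ln Z\le2\lambda/(d-2)$, except with probability $e^{-\lambda}$. Take a union bound over the runs, the epochs and the dyadic values $B\in[1/N,1]$. This fails with probability at most $N^{-3}$, so the total failure probability is at most $7N^{-3}\le1/N$.

From now on the sample is fixed. For a regular shape, $\ln Z\ge sG_+-\ln4$. Let $G^{\rm tot}$ be the sum of $G$ over the $k$ selected runs. For each dyadic $B$ we obtain
\begin{equation}\label{eq:budget}
\E_\be\,(G^{\rm tot})_+\le Ck\Lambda/s .
\end{equation}

\emph{Step 4: the test error.} Sums now range over all $T$ selected voters. At least half of them have $\theta_t\le C\tau\le1$, and $\mu_t\ge c\nu_t$ whenever $\theta_t\le1$. Therefore
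\[
\sum_t\mu_t\ge cT\min\{1,B/\tau\}\ge cTB .
\]
Since $\nu_t\le B$ when $\theta_t>1$, it follows that $\sum_t\nu_t\le C_4\sum_t\mu_t$ for an absolute constant $C_4\ge1$. Choose $\epsilon=1/(2C_4)$.

A voter that is not uncertain is wrong only if $U_t\le-L/2$. This has probability at most $N^{-3}$ over $\be$. Suppose that no such voter is wrong and that $\sum_t\sigma_t\le0$. Then the sum of $\mu_t-\sigma_t$ over the uncertain voters is at least $\sum_t\mu_t$, and so $G^{\rm tot}\ge\frac12\sum_t\mu_t$. Put $g=\Lambda^{15/2}d/n$. By \eqref{eq:budget} and Markov's inequality,
\[
P_\be\Big(\sum_t\sigma_t\le0\Big)\le N^{-2}+\frac{Cg}{B\min\{1,B/\tau\}} .
\]
The left side is nonincreasing in $B$. The bound therefore extends to all $B\in[2/N,1]$ with a larger constant, and its value at $1$ covers $B>1$. Integrating against the bounded density of $B$ gives
\[
\err_{\rm vote}\le\frac CN+Cg+C\int_{2/N}^1\min\Big\{1,\frac{g\tau}{B^2}+\frac gB\Big\}dB\le C\big(\sqrt{g\tau}+g\Lambda\big).
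\]
Since $\sqrt{\tau d/n}\ge\Lambda^{3/2}d/n$, both terms are at most $C\Lambda^7\sqrt{\tau d/n}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.}
\begin{proof}
Let $\vartheta=(d/n)^{1/3}$ and $\theta_t=\theta(\bw_t)$. In the stated range, $\Lambda$ is comparable to $\ln n$, $\tau\le C\vartheta$, and $\vartheta\to0$ as $n\to\infty$. The first epoch is itself a shadow run. By Theorem~\ref{thm:lc}, Lemma~\ref{lem:window} and chi-square tail bounds, the following hold with probability at least $1/2$: the estimates of Lemma~\ref{lem:window} with $h=3\Lambda$, and
\[
\Theta,\,M\le Cn\vartheta,\qquad W\le Cd/\vartheta,\qquad d/4\le r_t^2\le\|\bz_t\|^2\le2d\quad\text{for all }t.
\]
These are properties of the shape. We condition on a shape that has them.

\emph{Step 1: the transverse component has length of order $d$.} Inequality \eqref{eq:down} with $R^2=2d$ gives $\rho_t\le Cd$ for all $t$. For the lower bound, note that $b_t\le0$ at every mistake with $t\ge2$. If $\rho_{t-1}\le c_1d$, then \eqref{eq:rec} gives $\rho_t^2-\rho_{t-1}^2\ge\chi_t(d/4+2c_1db_t)$. For small $c_1$, Lemma~\ref{lem:window} shows that $\rho^2$ increases by at least $cd\,\Theta_I-Cd\Lambda$ over any interval $I$ of such steps. Apply this from time $1$, or from just after the last visit above $c_1d$ if there is one. A single step changes $\rho$ by at most $\sqrt{2d}$, so
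\[
\rho_t^2\ge cd\min\{\Theta_{(1,t]},d\}-Cd\Lambda .
\]
For $t\ge1$ we also have $\rho_t^2\ge d/4$ and $\|\bw_t\|^2\le2d\sum_{j\le t}\chi_j\le Cd(\Theta_{(1,t]}+\Lambda)$. Recall that $\theta_t\ge\rho_t/\|\bw_t\|$. For a large constant $C_5$, we thus have $\theta_t\ge c/\sqrt\Lambda$ while $\Theta_{(1,t]}\le C_5\Lambda$, and $\theta_t\ge c$ while $C_5\Lambda\le\Theta_{(1,t]}\le d$. So $\Theta_{(1,t]}$ reaches $d$ at a time $t_0\le C(\Lambda^{3/2}+d)\le Cd$. Consequently,
\begin{equation}\label{eq:equil}
cd\le\rho_t\le Cd\quad\text{and}\quad\theta_t\ge c\vartheta\qquad\text{for }t_0\le t\le n.
\end{equation}
Since $\err(\bw_t)=\theta_t/\pi$ and $t_0\le n/2$, this proves the bound on $\err_{\rm rand}$.

By \eqref{eq:equil}, each update after $t_0$ has $c/d\le\sin^2\phi_t\le C/d$ and $\cos\phi_t>0$. Let $t_0\le s\le t$. By Lemmas~\ref{lem:walk} and~\ref{lem:window} and the Markov property, the correlation between a function of the chain up to time $s$ and a function of the chain from time $t$ onward is at most $\Gamma(\Theta_{(s,t]})$ in modulus, where $\Gamma(x)=Ce^{-cx/d}$.

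\emph{Step 2: the combined noise is not small.} Let $V=\sum_{t=t_0}^n\alpha_tf(U_t)$. For the vote take $f=\sgn$ and $\alpha_t=\vartheta$. For the average take $f(u)=u$ and $\alpha_t=\sin\theta_t$. In both cases $c\vartheta\le\alpha_t\le C\theta_t$.

Project $V$, as a function of $\be$, on the linear functions. Bessel's inequality gives
\[
\E V^2\ge\big(\E[Uf(U)]\big)^2\,\E\Big\|\sum_t\alpha_t\omega_t\Big\|^2\ge c\vartheta^2\sum_{t_0\le s\le t\le n}\ \prod_{j=s+1}^t\cos\phi_j .
\]
All the products are positive. Split $[t_0,n]$ into at most $1+M/d\le C\vartheta^{-2}$ intervals with at most $d$ updates each. The product is at least $c$ when $s$ and $t$ lie in the same interval. By Cauchy--Schwarz there are at least $cn^2\vartheta^2$ such pairs. Hence $\E V^2\ge c(n\vartheta^2)^2$.

For the fourth moment, take $t_1\le t_2\le t_3\le t_4$ and let $g_i=\Theta_{(t_i,t_{i+1}]}$. The variables $f(U_t)$ are centered and have bounded sixth moments. Applying the correlation bound at the largest gap gives
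\[
\Big|\E\prod_{i=1}^4f(U_{t_i})\Big|\le C\,\Gamma\big(\max_ig_i\big)+C\,\Gamma(g_1)\Gamma(g_3).
\]
Place the mass $\theta_t$ at the point $\Theta_{(1,t]}$. The total mass is at most $Cn\vartheta$, and each interval of length one has mass at most $3$. Summing the last display against these masses yields
\[
\E V^4\le C\big(n\vartheta\,d^3+(n\vartheta)^2d^2\big)\le C(n\vartheta^2)^4,
\]
because $d=n\vartheta^3$. The law of $V$ is symmetric. By the Paley--Zygmund inequality, $P(V\le-c_2n\vartheta^2)\ge c_3$.

\emph{Step 3: test points near the boundary are misclassified.} The two scores satisfy
\begin{align*}
\vartheta\sum_{t=1}^n\sigma_t&\le V+\vartheta t_0+2\vartheta\,\#\{t\ge t_0:-B\cot\theta_t\le U_t\le0\},\\
\sum_{t=1}^n(B\cos\theta_t+U_t\sin\theta_t)&\le V+nB+\sum_{t<t_0}|U_t| .
\end{align*}
In each line the quantity added to $V$ is nonnegative. By \eqref{eq:equil}, its mean given $B$ is at most $C(nB+d)$. Let $B\le c_4\vartheta^2$ with $c_4$ small. For large $n$, Markov's inequality shows that the added quantity exceeds $c_2n\vartheta^2$ with probability at most $c_3/2$. The prediction is then wrong with probability at least $c_3/2$. Since $P(B\le c_4\vartheta^2)\ge c\vartheta^2$, both lower bounds follow.
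\end{proof}

\paragraph{Proof of Corollary \ref{cor:improve}.}
\begin{proof}
The failure probability $1/N$ is at most $d/n$, so the error bounds of Theorems~\ref{thm:lc} and~\ref{thm:vote} also hold in expectation. Divide them by the bounds of Theorem~\ref{thm:lower}. For the average and the vote, use that $\tau\le2\Lambda^3(d/kn)^{1/3}$ when $k\le(n/d)^2$.
\end{proof}

\end{document}
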